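\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spa}{\operatorname{sp}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Sharp limits on the number of steps in the functional\\ Innovations Algorithm for Gaussian time series}
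\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aue and Klepsch estimate a functional linear filter from $n$ curves by running $k=o(n)$ steps of the Innovations Algorithm on increasing principal subspaces. This paper determines how far that range can be extended for invertible Gaussian processes. The algorithm is applied to the usual sample autocovariances, with at most a fixed number $d\geq2$ of known or estimated principal directions. If all $d$ directions are used in every step and $k\to\infty$, each filter coefficient of the projected process is estimated consistently as long as $\limsup k(d-1)/n<1$. The constant one is optimal: beyond it, the estimator of the $i$th operator simply maps the first projected curve to the $(i+1)$st. If the dimension may increase along the recursion, at a step depending on $n$, then $k=o(n)$ cannot be relaxed. For every small $c>0$, a rank-one moving average is overestimated by a fixed factor when $k\sim cn$. The positive result and the counterexample follow from one limit theorem, which shows that the algorithm factorizes a reweighted spectral density.
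\end{abstract}

\section{Introduction}

Estimators for functional time series are often built by passing to finitely many principal component scores and fitting a vector model with a growing number of lags. Aue and Klepsch \cite{AK} do this with the functional Innovations Algorithm of Klepsch and Kl\"uppelberg \cite{KK}, whose distinguishing feature is that the dimension may increase from one step of the recursion to the next. Other estimators for invertible and ARMA processes in Hilbert spaces have since been studied by Kuenzer \cite{Ku} and K\"uhnert et al.\ \cite{KRA}.

The subject of this paper is the number $k$ of steps that a sample of size $n$ can support. Brockwell and Davis \cite{BD} and Mitchell and Brockwell \cite{MB} analyze the univariate and multivariate innovations estimators under $k^3/n\to0$, and Lewis and Reinsel \cite{LR} prove consistency of long vector autoregressions under $k^2/n\to0$. Assumption~3.1(ii) of \cite{AK} is far more generous, since for bounded dimension it reads $k=o(n)$. All of these arguments compare the sample covariance matrix of $k$ consecutive observations with its population version. That comparison is unavailable when $k$ is proportional to $n$. Already for a scalar series, the full sample autocovariance matrix is inconsistent in operator norm (Xiao and Wu \cite{XW}), and its principal submatrices of proportional size have the wrong limiting spectrum (Basak et al.\ \cite{BBS}).

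Here the limit of the estimators themselves is found in the proportional regime, for Gaussian processes and a fixed maximal dimension $d\geq2$. Overfitting multiplies the contribution of each principal direction to the spectral density by a weight that does not depend on the process. This has two consequences.
\begin{enumerate}
\item With constant dimension the weights are equal, and they cancel from the filter. Consistency for the projected process then extends to $\limsup k(d-1)/n<1$. An exact formula shows that it fails beyond this boundary.
\item With increasing dimension the weights can differ. An FMA(1) process and a dimension scheme depending on $n$ are constructed for which the estimator is inconsistent at $k\sim cn$, however small $c>0$ is. Over all schemes, the order $k=o(n)$ of \cite{AK} is therefore the best possible.
\end{enumerate}
Neither the boundary nor the bias has a scalar counterpart. The main technical obstacle is also specific to $d\ge2$. The periodogram matrix has rank one at every frequency, so it gives no pointwise lower bound for the block Toeplitz matrix that has to be inverted.

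Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} states the results, including a version for slowly growing dimension. Section~\ref{sec:concl} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Setting}\label{sec:setting}

Let $H=L^2[0,1]$, let $\|\cdot\|_{\mathcal L}$ be the operator norm, and write $x\otimes y=\langle x,\cdot\rangle y$. The following is assumed throughout.

\begin{assumption}\label{ass}
The process $(X_t\colon t\in\mathbb Z)$ satisfies
\[
X_t=\varepsilon_t+\sum_{\ell\ge1}\psi_\ell\varepsilon_{t-\ell}
=\varepsilon_t+\sum_{\ell\ge1}\pi_\ell X_{t-\ell},
\qquad \sum_{\ell\ge1}\big(\|\psi_\ell\|_{\mathcal L}+\|\pi_\ell\|_{\mathcal L}\big)<\infty .
\]
The $\varepsilon_t$ are independent, identically distributed, centered Gaussian elements of $H$ with injective covariance operator $C_\varepsilon$. The covariance operator $C_X$ has eigenpairs $(\lambda_a,\nu_a)$ with $\lambda_1>\lambda_2>\cdots$.
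\end{assumption}

For given $d$, let $x_t=(\langle X_t,\nu_a\rangle)_{a\le d}$ be the score vector and
\[
f(z)=\sum_{h\in\mathbb Z}\E[x_hx_0^\top]z^h,\qquad |z|=1,
\]
its spectral density, up to the factor $2\pi$. The function $f$ is continuous and positive definite. Indeed, $I-\sum\pi_\ell z^\ell$ is a left inverse of $I+\sum\psi_\ell z^\ell$ on the closed disc. It is a two-sided inverse near $z=0$, and hence everywhere by analyticity. Let $\alpha_d>0$ be the smallest eigenvalue of $f$ over the circle. Matrices of size $d\times d$ are identified with operators on $H$ through $\nu_1,\dots,\nu_d$.

Every continuous positive definite spectral density has a Wold factorization $f=\Psi\Sigma\Psi^*$, where $\Psi$ and $\Psi^{-1}$ are bounded and analytic in the disc and $\Psi(0)=I$; see Wiener and Masani \cite{WM}. With $\int$ denoting the average over the unit circle,
\begin{equation}\label{wold}
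\tr\Sigma=\min\Big\{\tr\int\Pi f\Pi^*\colon \Pi=I+\textstyle\sum_{\ell\geq1}\Pi_\ell z^\ell\in L^2\Big\},
\end{equation}
and the minimum is attained at $\Pi=\Psi^{-1}$. For the score process, write $\Sigma^{(d)}$ for $\Sigma$ and $\psi_i^{(d)}$ for the Taylor coefficients of $\Psi$. These are the quantities to be estimated when $d$ is fixed.

Given $X_1,\dots,X_n$, the sample autocovariance operators are
\[
\hat C_h=\frac1n\sum_{t=1}^{n-h}X_t\otimes X_{t+h},\qquad h\geq0 .
\]
Let $\hat\nu_a$ be the eigenfunctions of $\hat C_0$, with $\langle\hat\nu_a,\nu_a\rangle\ge0$, and let $\hat P_d$ project onto $\spa\{\hat\nu_1,\dots,\hat\nu_d\}$. All results also hold for known directions, that is, with $\hat\nu_a=\nu_a$.

\section{Estimation with many steps}\label{sec:main}

\subsection{The algorithm and its limit}

A \emph{scheme} is a sequence $1\le d_1\le\dots\le d_{k+1}=d$, which may depend on $n$. The sample version of Algorithm~3.1 in \cite{AK} is as follows.

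\begin{algo}\label{algo}
For $m=0,\dots,k$, compute
\begin{align*}
\hat\theta_{m,m-i}\hat V_i&=\hat P_{d_{m+1}}\hat C_{m-i}\hat P_{d_{i+1}}
-\sum_{j=0}^{i-1}\hat\theta_{m,m-j}\hat V_j\hat\theta_{i,i-j}^*,\qquad i=0,\dots,m-1,\\
\hat V_m&=\hat P_{d_{m+1}}\hat C_0\hat P_{d_{m+1}}-\sum_{j=0}^{m-1}\hat\theta_{m,m-j}\hat V_j\hat\theta_{m,m-j}^* ,
\end{align*}
where $\hat\theta_{m,m-i}=\hat P_{d_{m+1}}\hat\theta_{m,m-i}\hat P_{d_{i+1}}$. If the solution is not unique, any solution may be taken. The estimator of the $i$th filter coefficient is $\hat\theta_{k,i}$.
\end{algo}

In the last step, the $a$th direction enters with
\[
k_a=\#\{m\le k\colon d_m\ge a\}
\]
lags, so that $k=k_1\ge\dots\ge k_d$ and $k_2+\dots+k_d=\sum_{m\le k}(d_m-1)$. Put $\bk=(k_1,\dots,k_d)$ and
\[
\cC_d=\{\bc\in\mathbb R^d\colon c_1\ge\dots\ge c_d\ge0,\ c_2+\dots+c_d<1\}.
\]
Let $f=\Lambda\Lambda^*$ be the Cholesky decomposition, with $\Lambda(z)$ lower triangular with positive diagonal.

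\begin{theorem}\label{thm:limit}
Fix $d\geq 2$. For each $\bc\in\cC_d$ there are weights $g_1(\bc),\dots,g_d(\bc)\in(0,1]$, not depending on the process, with the following properties.
\begin{enumerate}
\item[(i)] If $c_a=c_b$, then $g_a(\bc)=g_b(\bc)$. Moreover, $g_a(\bc)=1$ if and only if $\bc=0$.
\item[(ii)] Let $\Sigma_\bc$ and $\Psi_\bc=\sum_i\psi_{\bc,i}z^i$ be the Wold factors of
\[
f_\bc=\Lambda\,\diag\big(g_1(\bc),\dots,g_d(\bc)\big)\,\Lambda^* .
\]
If $\bk/n\to\bc$ and $k_d\to\infty$, then, for every fixed $i\geq1$,
\[
\|\hat\theta_{k,i}-\psi_{\bc,i}\|_{\mathcal L}\pto0
\qquad\text{and}\qquad
\|\hat V_k-\Sigma_\bc\|_{\mathcal L}\pto0 .
\]
\end{enumerate}
\end{theorem}

The case $\bc=0$ gives $\hat\theta_{k,i}\pto\psi_i^{(d)}$ for every scheme with $k=o(n)$ and $k_d\to\infty$. Even this case needs a different argument from that in \cite{AK}. Theorem~3.1 there bounds the mean squared nuclear error of the sample covariance of $k$ stacked curves by $O(k/(n-k))$, which cannot hold as stated. For independent curves, each of the $k(k-1)$ off-diagonal blocks has mean squared Hilbert--Schmidt norm $(\tr C_X)^2/(n-k)$.

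\subsection{Constant projection subspaces}

In their implementation (Algorithm~4.1), Aue and Klepsch keep the dimension constant. Then $f_\bc$ is a multiple of $f$, and Theorem~\ref{thm:limit}, applied along subsequences, gives the following.

\begin{cor}\label{cor:const}
Fix $d\ge2$ and let $d_1=\dots=d_{k+1}=d$. If $k\to\infty$ and $\limsup k(d-1)/n<1$, then $\|\hat\theta_{k,i}-\psi^{(d)}_i\|_{\mathcal L}\pto0$ for every $i$. If in addition $k/n\to c>0$, then $\hat V_k\pto g\,\Sigma^{(d)}$ with $g=g_1(c,\dots,c)\in(0,1)$.
\end{cor}

Thus the filter coefficients remain consistent after the innovation covariance has ceased to be, and even when the number $kd$ of regressors exceeds $n$. The next result shows that the constant in Corollary~\ref{cor:const} cannot be increased. It is exact and holds for all $2\le d\le n$.

\begin{theorem}\label{thm:collapse}
Let $1\leq i<n$. For every scheme with $k_d\ge i$ and $\sum_{m\le k-i}(d_m-1)\ge n-1$, almost surely
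\[
\hat V_{k-i}=\frac1n\,\hat P_dX_1\otimes\hat P_dX_1
\qquad\text{and}\qquad
\hat\theta_{k,i}\hat P_dX_1=\hat P_dX_{1+i}.
\]
In particular, for fixed $d$, the estimators $\hat\theta_{k,i}$ have no deterministic limit in probability along such schemes.
\end{theorem}

To recover $\psi_i$ itself, the dimension must grow and the projection bias must vanish. The bias condition used below is implied by Assumption~3.1(iii) of \cite{AK}, unless all $\pi_\ell$ are zero.

\begin{cor}\label{cor:grow}
Use the constant dimension $d=d(n)\to\infty$, where $d\le n$. Let $k\geq\underline k_n$ for a given sequence $\underline k_n\to\infty$, and fix $i\geq1$.
\begin{enumerate}
\item[(i)] Let the $\pi_\ell$ be compact. There is a sequence $\bar d_n\to\infty$, depending on the process and on $(\underline k_n)$, such that $\|\hat\theta_{k,i}-\psi_i\|_{\mathcal L}\pto0$ whenever
\[
kd\le n,\qquad d\le\bar d_n,\qquad \alpha_d^{-1}\sum_{a>d}\lambda_a\to0 .
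\]
\item[(ii)] If $\liminf kd/n>1$, then
$\|\hat\theta_{k,i}-\psi_i\|_{\mathcal L}\ge\|X_{1+i}-\psi_iX_1\|/\|X_1\|-o_p(1)$,
and the ratio on the right is almost surely positive.
\end{enumerate}
\end{cor}

\subsection{Increasing projection subspaces}

Starting the recursion in a low dimension uses fewer regressors, and so might be expected to be safer. The following example shows that it can destroy consistency.

Let $(\nu_a)$ be an orthonormal basis of $H$ and $0<\vartheta<1$. Let $C_\varepsilon$ have eigenfunctions $\nu_a$ and summable eigenvalues $1,1,\lambda_3,\lambda_4,\dots$, where $1>\lambda_3>\lambda_4>\dots>0$. Consider the Gaussian FMA(1) process
\begin{equation}\label{example}
X_t=\varepsilon_t+\theta\varepsilon_{t-1},\qquad\theta=\vartheta\,\nu_2\otimes\nu_1 .
\end{equation}
Since $\theta^2=0$, Assumption~\ref{ass} holds, with $\lambda_1=1+\vartheta^2$ and $\lambda_2=1$. There is no projection bias, because $\psi_1^{(d)}=\theta$ for all $d\ge2$.

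\begin{theorem}\label{thm:example}
Fix $d\ge2$ and $c>0$. Let $k=\lfloor cn\rfloor$, and let $d_m=1$ for $m\le k-\sqrt n$ and $d_m=d$ otherwise. For the process \eqref{example},
\[
\hat\theta_{k,1}\pto\frac{1+\vartheta^2}{\varrho(c)+\vartheta^2}\,\theta
\]
in operator norm, where $\varrho(c)>0$ depends only on $c$ and
\[
\varrho(c)\le1-c^2/2+O(c^{5/2})\qquad(c\to0).
\]
The estimator is therefore inconsistent for all sufficiently small $c>0$.
\end{theorem}

For the same process and the same $k$, the constant scheme is consistent if $c(d-1)<1$. The bias arises because many lags of a white noise remove less variance from that series than from an independent one. This distorts the relative scale of the scores, unless all of them receive asymptotically the same number of lags.

\section{Conclusions}\label{sec:concl}

For Gaussian processes and bounded dimension, the range $k=o(n)$ of \cite{AK} is the right one if all schemes are admitted. For the constant scheme it can be extended to any fixed fraction of $n/(d-1)$ below one, and no further. This is a reason to keep the dimension constant when many steps are taken.

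Several questions are not settled here. No rates of convergence are obtained, and the sequence $\bar d_n$ in Corollary~\ref{cor:grow} is not explicit. The case in which $k(d-1)/n$ tends to one from below is open. The scheme in Theorem~\ref{thm:example} depends on $n$, and the theorem does not decide whether a bias persists along a single sequence $d_m\to\infty$. Finally, the results do not cover non-Gaussian innovations, or the least squares matrices used for the Yule--Walker estimators in \cite{AK}, which are not block Toeplitz.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:limit} has three parts. Section~\ref{sec:small} controls the small eigenvalues of the sample autocovariance matrix. Section~\ref{sec:white} constructs the weights for white noise and proves that they are right-continuous. Section~\ref{sec:transfer} passes to general spectra. In Sections~\ref{sec:reform}--\ref{sec:white} the value $d=1$ is allowed, as is standard white noise in $\mathbb R^d$ with known directions. Constants $C$ may depend on the process, on $d$ and on $\bc$.

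\subsection{Reformulation on the unit circle}\label{sec:reform}

For vector or matrix functions on the circle, $\|\cdot\|$ is the $L^2$ norm and $\langle y,y'\rangle=\int yy'^*$. The Fourier coefficients of $y$ are $\hat y(s)$, and $\sF_I$ retains those with $s$ in the interval $I$. By the theorem of M.~Riesz, the operators $\sF_I$ are bounded on $L^p$ uniformly in $I$, for $1<p<\infty$. A scalar added to a vector is added to each entry. Define
\[
\cJ(z)=n^{-1/2}\sum_{t=1}^nX_tz^t,\qquad J_a=\langle\cJ,\hat\nu_a\rangle,\qquad J=(J_1,\dots,J_d)^\top .
\]
Let $\cM_\bk$ be the span of the \emph{regressors} $z^\ell J_a$, $1\le\ell\le k_a$, $a\le d$. Let $G_\bk$ be their Gram matrix and $\sM_\bk$ the projection onto $\cM_\bk$. The forward and backward residuals are
\[
e_\bk=(I-\sM_\bk)J,\qquad b_\bk=(I-\sM_\bk)\big(z^{k_a+1}J_a\big)_{a\le d}.
\]
In the basis $(\hat\nu_a)$, the matrix of $\hat P_d\hat C_h\hat P_d$ is $\langle J,z^hJ\rangle$. Algorithm~\ref{algo} is therefore block Gram--Schmidt orthogonalization of the vectors $z^{-m}(J_1,\dots,J_{d_m})^\top$, $m=1,\dots,k+1$. For $i\leq k_d$ and any choice of solutions,
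\begin{equation}\label{GS}
\hat V_{k-i}=\langle e_{\bk-i},e_{\bk-i}\rangle,\qquad
\hat\theta_{k,i}\hat V_{k-i}=\langle J,z^ie_{\bk-i}\rangle .
\end{equation}

The events
\[
\Omega_n=\Big\{\sup_z\|\cJ(z)\|\le\log n,\ \|\hat C_0-C_X\|_{\mathcal L}\le n^{-1/3}\Big\}
\]
have probability tending to one. For the first condition, $\cJ(z)$ is Gaussian with $\E\|\cJ(z)\|^2\le C$, and Bernstein's inequality bounds the supremum by twice the maximum over $O(n)$ points. For the second, Wick's formula shows that the mean squared Hilbert--Schmidt error of $\hat C_0$ is $O(1/n)$. On $\Omega_n$, $\|\hat\nu_a-\nu_a\|\le Cn^{-1/3}$ for $a\le d$.

\subsection{Small eigenvalues}\label{sec:small}

\begin{pro}\label{pro:logdet}
If $\bk/n\to\bc\in\cC_d$, then for every $\delta>0$
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\PP\big(n^{-1}\log\det(I+\eta G_\bk^{-1})>\delta\big)=0,
\]
where the determinant is infinite if $G_\bk$ is singular.
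\end{pro}

The proof uses a small ball estimate for determinants. It adapts the classical Cartan--P\'olya argument for the set where a polynomial is small, in a form that accommodates estimated directions. Below, $q$ denotes a row of $d$ complex polynomials.

\begin{lemma}\label{lem:ball}
Let $1\le L\le\log^3n$ and let $E$ be a deterministic $D$-dimensional space of rows. Suppose that $x^0_1,\dots,x^0_n\in\mathbb R^d$ are deterministic with $\sum_t|x^0_t|^2\le L^2$, and that $J^0=n^{-1/2}\sum_tx^0_tz^t$ satisfies $\|qJ^0\|\ge\|q\|/L$ on $E$. Let $\det_E$ be the determinant of the form $q\mapsto\|qJ\|^2$ on $E$. Then, for $n\geq n_0$ and all $\delta>0$,
\[
\PP\big(\Omega_n\cap\{{\det}_E\le\delta^{2D}\}\big)\le CDL^2\delta ,
\]
where $C$ and $n_0$ depend only on the process and on $d$.
\end{lemma}

\begin{proof}
Let $\mathbf X=(X_1,\dots,X_n)$. Let $x\in\mathbb R^{nd}$ collect its true scores, with covariance matrix $\Gamma\succeq\alpha_dI$. Put
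\[
\tau=\frac{\langle\Gamma^{-1}x^0,x\rangle}{\langle\Gamma^{-1}x^0,x^0\rangle},\qquad
\xi=\frac{\E[\tau\mathbf X]}{\E[\tau^2]}\in H^n .
\]
Then $\mathbf X-\tau\xi$ is independent of $\tau$, and the true scores of $\xi$ are $x^0$. Since $\E[\tau^2]\ge\alpha_d/L^2$, the density of $\tau$ is at most $CL$. Since the covariance operator of $\mathbf X$ has bounded norm, also $\|\xi\|\le CL$. It thus suffices to show that the event in question meets each line in direction $\xi$ in a parameter set of measure at most $8DL\delta$.

Consider a line $\mathbf X'+s\xi$ with $\mathbf X'\in\Omega_n$, and let $R=n^{1/10}$. Because $\sup_z|J^0(z)|\ge1/L$, points with $|s|>R$ lie outside $\Omega_n$. Along the line, $\hat C_0$ is a quadratic polynomial in $s$. For complex $|s|\le R$ it stays within $n^{-1/3}+CRLn^{-1/2}\le2n^{-1/3}$ of $C_X$. Its Riesz projection $Q_a(s)$ near $\lambda_a$ is therefore analytic, and
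\[
\hat\nu_a(s)=Q_a(s)\nu_a/\langle Q_a(s)\nu_a,\nu_a\rangle^{1/2}
\]
continues $\hat\nu_a$ analytically, with $\|\hat\nu_a(s)-\nu_a\|\le Cn^{-1/3}$. Extending the inner product of $H$ bilinearly gives an analytic continuation $J(s)$ of $J$ with $\sup_z|J(s)-sJ^0|\le C\log n$.

Write the map $q\mapsto qJ^0$ on $E$ in polar form $UT$, with $U$ isometric and $T\succeq I/L$. Let $F(s)q=U^*(qJ(s))$. For real $s$, $\det_E\ge|\det F(s)|^2$. On the circle $|s|=R$,
\[
\|F(s)-sT\|\le C\log n\le R/(2L).
\]
By the argument principle, $\det F$ has exactly $D$ zeros $s_1,\dots,s_D$ in the disc. The zero-free function $\det F(s)/\prod_j(s-s_j)$ has modulus at least $(4L)^{-D}$ on the circle, and hence inside it. So $\det_E\le\delta^{2D}$ forces $|s-s_j|\le4L\delta$ for some $j$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pro:logdet}]
Choose $\epsilon\in(0,1/2)$ with $\sum_{a\ge2}(c_a+4\epsilon)<1$. Let $L$ be an integer with $L_0\le L\le\log^3n$, where $L_0$ is a large constant. The aim is to show that the number $N_L$ of eigenvalues of $G_\bk$ in $[0,\ee^{-L}]$ satisfies
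\begin{equation}\label{count}
\E[N_L1_{\Omega_n}]\le CnL^3\ee^{-\kappa\sqrt L}
\end{equation}
for some $\kappa>0$ and all large $n$.

\emph{Step 1: local spaces.} Put $K_a=k_a+2\lceil\epsilon n\rceil$, $r=\lfloor\epsilon n/L\rfloor$ and $\rho=\ee\pi/r$, so that $\rho\asymp L/n$. The rows $q$ with $\deg q_a<K_a$ have an orthonormal basis $(\chi_{a,\omega})$, indexed by $a$ and by the arguments $\omega$ of the $K_a$th roots of unity, such that
\[
\langle q,\chi_{a,\omega}\rangle=K_a^{-1/2}q_a(\ee^{\ii\omega}).
\]
For an angle $\phi$, let $E_\phi$ be spanned by the $\chi_{a,\omega}$ with $|\omega-\phi|\le\rho$, distances being taken modulo $2\pi$. Its dimension satisfies $D\le C_0L$. Define
\[
T_\phi(q)=\sum_{a,\,|\omega-\phi|>\rho}(1+n|\omega-\phi|)^2|\langle q,\chi_{a,\omega}\rangle|^2,
\qquad
Y_\phi=\sum_{a,\,\omega}\frac{\|\chi_{a,\omega}J\|^2}{(1+n|\omega-\phi|)^{2}} .
\]
Since $|J_a(z)|\le\|\cJ(z)\|$, one has $\E[Y_\phi]\le C$. If $q'$ is the projection of $q$ onto $E_\phi$, then by the Cauchy--Schwarz inequality
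\begin{equation}\label{leak}
\|q-q'\|^2\le T_\phi(q),\quad
\|(q-q')J\|^2\le Y_\phi T_\phi(q),\quad
\|q'J\|^2\le CL^2Y_\phi\|q'\|^2 .
\end{equation}

Suppose that $\|q\|=1$ and $T_\phi(q)\le1/2$. Then $|q_a(\ee^{\ii\omega})|^2\ge K_a/(2D)$ for some $a$ and some $\omega$ within $\rho$ of $\phi$. The derivative of $q_a$ on the circle is at most $K_a^{3/2}$ in modulus. Hence $|q_a|^2\ge n/(CL)$ on an arc $\mathcal I$ of length $1/(Cn\sqrt L)$ within $2\rho$ of $\phi$. For every scalar polynomial $w$ it follows that
\begin{equation}\label{arc}
\|wq\|^2\ge C^{-1}L^{-3/2}\times\big(\text{mean of $|w|^2$ over $\mathcal I$}\big).
\end{equation}

\emph{Step 2: most angles are good.} Let $\ell=\lfloor1/(4\rho)\rfloor\asymp n/L$. One of the real polynomials $\ell^{-1}\sum_{j<\ell}\cos(j\phi)z^j$ and $\ell^{-1}\sum_{j<\ell}\sin(j\phi)z^j$ has modulus at least $1/2$ at $\ee^{\ii\phi}$. Call it $w$. Its derivative is at most $\ell/2$, so $|w|\ge1/4$ within $2\rho$ of $\phi$. Set
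\[
J^0_a=z^{t_a}w,\qquad t_a=1+\sum_{b>a}(K_b+\ell).
\]
By the choice of $\epsilon$, these polynomials have degree at most $n$ when $L_0$ and $n$ are large. This is where the condition $c_2+\dots+c_d<1$ enters. The products $q_aJ^0_a$ have disjoint Fourier supports, so \eqref{arc} gives $\|qJ^0\|=\|wq\|\ge\|q\|/L$ on $E_\phi$. Also $n\|J^0\|^2\le nd/\ell\le L^2$.

Let $\kappa=1/(20C_0)$. Call $\phi$ \emph{good} if $Y_\phi\le\ee^{\kappa\sqrt L}$ and $\det_{E_\phi}>\ee^{-2\kappa\sqrt LD}$, and \emph{bad} otherwise. By Markov's inequality and Lemma~\ref{lem:ball},
\begin{equation}\label{bad}
\PP(\Omega_n\cap\{\phi\text{ is bad}\})\le CL^3\ee^{-\kappa\sqrt L}.
\end{equation}

\emph{Step 3: a local lower bound.} If $\phi$ is good and $\deg q_a<k_a+\lceil\epsilon n\rceil$ for all $a$, then
\begin{equation}\label{local}
\|qJ\|^2+T_\phi(q)\ge4\ee^{-L}\|q\|^2 .
\end{equation}
The reason is that the shifts of one near-null vector would make the determinant too small. Suppose that \eqref{local} fails for some $q$ with $\|q\|=1$. Let $m=\lfloor\sqrt L\rfloor$. For a scalar polynomial $s$ of degree less than $m$, the row $q_s=s(z^r)q$ has degrees less than $K_a$. As $|s|\le\sqrt m\,\|s\|$ on the circle, \eqref{leak} gives
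\[
\|q_s-q_s'\|\le2\sqrt m\,\ee^{-L/2}\|s\|,\qquad
\|q_s'J\|\le2\sqrt m\,\ee^{-L/2}\big(1+Y_\phi^{1/2}\big)\|s\| .
\]
The image of $\mathcal I$ under $z\mapsto z^r$ is an arc of length $\asymp L^{-3/2}$. Apply Lagrange interpolation at $m$ equally spaced nodes of this arc, and average over the position of the first node. The spacing is of order $L^{-2}$, so the mean of $|s|^2$ over the arc is at least $L^{-Cm}\|s\|^2$. By \eqref{arc}, $\|q_s\|\ge L^{-Cm}\|s\|$.

For large $L_0$, the vectors $q_s'$ therefore fill an $m$-dimensional subspace of $E_\phi$ on which $\|q_s'J\|^2\le\ee^{-L/2}\|q_s'\|^2$. By \eqref{leak}, all eigenvalues of the form on $E_\phi$ are at most $\ee^{2\kappa\sqrt L}$. Thus
\[
{\det}_{E_\phi}\le\exp\big(-mL/2+2\kappa\sqrt LD\big)\le\ee^{-2\kappa\sqrt LD},
\]
which contradicts goodness.

\emph{Step 4: a partition of unity.} Let $h(z)=(r^{-1}\sum_{j<r}z^j)^L$ and $h_\phi(z)=h(\ee^{-\ii\phi}z)/\|h\|$. Then $\deg h\le\epsilon n$, and $h(1)=1$ implies $\|h\|^2\ge1/n$. Moreover, $|h(\ee^{\ii\omega})|\le\ee^{-L}(\rho/|\omega|)^L$ for $|\omega|\le\pi$. Let $p$ be a row with $\deg p_a<k_a$. The averages over $\phi$ of $\|h_\phi p\|^2$ and $\|h_\phi pJ\|^2$ are $\|p\|^2$ and $\|pJ\|^2$. The average of $T_\phi(h_\phi p)$ is at most
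\[
n\|p\|^2\int_{\rho<|\omega|\le\pi}(1+n|\omega|)^2|h(\ee^{\ii\omega})|^2\,d\omega
\le CL^3\ee^{-2L}\|p\|^2\le\ee^{-L}\|p\|^2 .
\]
Integrating \eqref{local} with $q=h_\phi p$ over the good angles yields
\[
\|pJ\|^2\ge3\ee^{-L}\|p\|^2-4\ee^{-L}B(p),\qquad B(p)=\int_{\rm bad}\|h_\phi p\|^2\frac{d\phi}{2\pi}.
\]
The form $\|pJ\|^2$ has matrix $G_\bk$. Each unit eigenvector with eigenvalue at most $\ee^{-L}$ thus has $B(p)\ge1/2$, so $N_L\le2\tr B$. The trace of $B$ is $\sum_ak_a$ times the proportion of bad angles. Now \eqref{bad} gives \eqref{count}.

Finally, take $L=\lfloor\log^3n\rfloor$ in \eqref{count}. With probability tending to one, $\Omega_n$ holds and $N_L=0$ for this $L$. The expectation of $n^{-1}\log\det(I+\eta G_\bk^{-1})$ on that event is at most
\[
C\log(1+\eta\ee^{L_0})+C\sum_{L\ge L_0}L^3\ee^{-\kappa\sqrt L}\log(1+\eta\ee^{L+1}),
\]
which tends to zero with $\eta$ by dominated convergence.
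\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\bk/n\to\bc$, and let $u,\delta>0$ with $\bc+u\in\cC_d$. There is $M<\infty$ such that, for large $n$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\langle e_\bk,e_\bk\rangle\succeq I/M$ and $\langle b_\bk,b_\bk\rangle\succeq I/M$.
\item[(ii)] For some $0\le j<\lfloor un\rfloor$, the projections subtracted in $e_{\bk+j}$ and $b_{\bk+j}$ lie within $\delta$ of linear combinations of the regressors of $\cM_{\bk+j}$ whose coefficients have Euclidean norm at most $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $G_\bl+\eta I$ is obtained from $G_{\bl+1}+\eta I$ by deleting either the first or the last lag of each component. Let $W_\eta$ be either of the two Schur complements; they have the same determinant. Then $W_0$ is the Gram matrix of $w=e_\bl$ or $w=b_\bl$, and
\[
W_\eta=W_0+\langle w'-w,w'-w\rangle+\eta(I+BB^*),
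\]
where $w'$ and $B$ are the residual and the coefficient matrix of the corresponding ridge regression with penalty $\eta$.

The product of $\det W_\eta/\det W_0$ over $\bl=\bk+j$, $0\le j<\lfloor un\rfloor$, telescopes and is at most $\det(I+\eta G_{\bk+\lfloor un\rfloor}^{-1})$. Given $\delta'>0$, Proposition~\ref{pro:logdet} provides $\eta>0$ such that, with probability at least $1-\delta/2$, one factor is at most $1+\delta'$. For this $j$,
\[
\tr\big(W_0^{-1}(W_\eta-W_0)\big)\le\delta' .
\]
On $\Omega_n$, $\|W_0\|\le\|J\|^2\le C$. Hence $\|w'-w\|^2+\eta\|B\|^2\le C\delta'$ and $W_0\succeq(\eta/\delta')I$. Taking $\delta'$ small proves (ii). Both versions of $W_0$ decrease in $j$, the backward one by shift invariance, and (i) follows.
\end{proof}

\subsection{White noise and the weights}\label{sec:white}

In this subsection $J=n^{-1/2}\sum_tx_tz^t$, with $x_t$ independent standard normal vectors in $\mathbb R^d$. The next two lemmas use the counting of pairings familiar from random Toeplitz matrices; see Bryc et al.\ \cite{BDJ} and Basak et al.\ \cite{BBS}.

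A \emph{word} is a sequence of random functions of the form
\[
n^{-m/2}\sum_{t\in S_n}x_{t_1,a_1}\cdots x_{t_m,a_m}\,z^{\sigma_1t_1+\dots+\sigma_mt_m},
\]
where $m\ge0$, the $a_j$ and the signs $\sigma_j=\pm1$ are fixed, and $S_n\subset\{1,\dots,n\}^m$ is deterministic. An \emph{expression} is a fixed linear combination of words. Expressions are closed under products, conjugation and the operators $\sF_I$ with deterministic $I=I_n$.

\begin{lemma}\label{lem:word}
Let $y$ be an expression and $\tilde y=y-\E[\hat y(0)]$. All moments of $y(z)$ are bounded uniformly in $n$ and $z$. The Fourier coefficients of $\tilde y$ have second moments $O(1/n)$, uniformly in their index. For every fixed continuous function $\beta$ and deterministic intervals $I=I_n$,
\begin{equation}\label{commute}
\int\beta\tilde y\pto0,\qquad \|\sF_I(\beta\tilde y)-\beta\,\sF_I\tilde y\|_{L^4}\pto0 .
\end{equation}
\end{lemma}

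\begin{proof}
It suffices to treat a word. Expand second moments by Wick's formula. Each pairing of the $2m$ factors leaves $m$ free time indices, so $\E|y(z)|^2\le C$. Powers of words are words, which gives the higher moments.

For the $s$th coefficient there is the additional constraint $\sum\sigma_jt_j=s$. If $s\ne0$, it has at most $n^{m-1}$ solutions. For the variance at $s=0$, only pairings that connect the two copies of the word contribute. The constraint is then nontrivial and again has at most $n^{m-1}$ solutions.

If $\beta=z^s$, both quantities in \eqref{commute} involve a bounded number of Fourier coefficients of $\tilde y$. Uniform approximation of $\beta$ and the Riesz theorem give the general case.
\end{proof}

Fix $a$. Consider the regression of $J_a$ on the $z^\ell J_b$ with $\ell\in I_b$, $b\leq d$. Here the $I_b$ are deterministic intervals that are either empty or have endpoints which, divided by $n$, converge, and $0\notin I_a$. Let $w$ be the residual and put
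\[
Ay=\sum_bJ_b\,\sF_{I_b}(\bar J_by)=\sum_b\sum_{\ell\in I_b}\langle y,z^\ell J_b\rangle z^\ell J_b .
\]
Let $\mu_n$ be the spectral measure of $A$ at $J_a$, so that $\mu_n\{0\}=\|w\|^2$.

\begin{lemma}\label{lem:measure}
The moments of $\mu_n$ converge in mean square to those of a probability measure $\mu$ on $[0,\infty)$. This measure depends only on $a$ and the limits of the endpoints, and it has an exponential moment.
\end{lemma}

\begin{proof}
The $p$th moment $\langle A^pJ_a,J_a\rangle$ has variance $O(1/n)$ by Lemma~\ref{lem:word}. It equals
\[
n^{-p-1}\sum_{b_1,\dots,b_p}\sum_t x_{t_0,a}\,x_{t_1,b_1}x_{t_2,b_1}\cdots x_{t_{2p-1},b_p}x_{t_{2p},b_p}\,x_{t_{2p+1},a},
\]
subject to $\ell_j:=t_0-t_1+\dots-t_{2j-1}\in I_{b_j}$ for $j\le p$, and $\ell_{p+1}=0$. In the expectation, a pairing is negligible unless it makes $\ell_{p+1}$ vanish identically. If it also makes some $\ell_j$ with $j\le p$ vanish identically, then the first $2j$ factors are paired among themselves. This forces $b_j=a$, and the pairing contributes nothing because $0\notin I_a$. Every other pairing gives a Riemann sum for the volume of a polytope in $[0,1]^{p+1}$. The limit therefore exists and is at most $d^p(2p+1)!!$.
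\end{proof}

It follows that $\mu_n\to\mu$ weakly in probability. In particular, for $\eta>0$, the minimum over coefficient rows $p$ supported on the $I_b$ satisfies
\begin{equation}\label{ridge}
\min_p\big(\|J_a-pJ\|^2+\eta\|p\|^2\big)=\int\frac{\eta}{\eta+v}\,d\mu_n(v)\pto\int\frac{\eta}{\eta+v}\,d\mu(v).
\end{equation}
The limit decreases to $\mu\{0\}$ as $\eta\downarrow0$. Hence $\|w\|^2\le\mu\{0\}+o_p(1)$, and $\mu\{0\}$ does not increase when the intervals are enlarged. Polynomials are dense in $L^2$ of any finite measure with an exponential moment. So there are real polynomials $Q$ with
\begin{equation}\label{Q}
Q(0)=1\quad\text{and}\quad\int_{(0,\infty)}(1+v)Q(v)^2\,d\mu(v)\ \text{ arbitrarily small},
\end{equation}
and one $Q$ can serve finitely many such measures at once.

For $I_b=[1,k_b]$ and $\bk/n\to\bc\in\cC_d$, denote the limit measure by $\mu_a$ and \emph{define}
\[
g_a(\bc)=\mu_a\{0\}.
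\]
Lemma~\ref{lem:bounded}(i) shows that $g_a(\bc)>0$. The first moment of $\mu_a$ is $\sum_b\int_0^{c_b}(1-t)_+dt$, which vanishes only for $\bc=0$. Together with the exchangeability of the components, this proves Theorem~\ref{thm:limit}(i).

The next lemma rules out that $o(n)$ additional lags remove a fixed share of the variance.

\begin{lemma}\label{lem:cont}
For $\bc\in\cC_d$ and $a\leq d$, $g_a(\bc+u)\to g_a(\bc)$ as $u\downarrow0$.
\end{lemma}

\begin{proof}
\emph{Step 1: regular sequences.} Call a sequence of random functions $w$ \emph{regular} if for each $\delta>0$ there is an expression $y$ with $\PP(\|w-y\|>\delta)\to0$. Let $\varphi=J_a1\{|J_a|\le K\}$ for a constant $K$. If $w$ is regular and $S_n$ is a deterministic set of $o(n)$ nonzero integers, then
\begin{equation}\label{diffuse}
\sum_{s\in S_n}|\langle z^{-s}\varphi,w\rangle|^2\pto0 .
\end{equation}
Indeed, the terms are Fourier coefficients of $\varphi\bar w$. Replacing $w$ by $y$ changes this function by at most $K\delta$ in $L^2$. For $z\ne\pm1$, the Gaussian variable $J_a(z)$ converges in law to a standard complex Gaussian, and polynomials are dense in $L^4$ of that law. Hence $\varphi$ can next be replaced by a polynomial in $J_a$ and $\bar J_a$ at an arbitrarily small cost, by H\"older's inequality. For the resulting expression, \eqref{diffuse} follows from Lemma~\ref{lem:word}.

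\emph{Step 2: regular residuals on both sides of $\bc$.} Let $k_b=\lfloor c_bn\rfloor$ and $\bk(j)=((k_b+j)_+)_{b\le d}$. Only $0<|j|\le u_0n$ is considered, with $u_0>0$ small. Call $b$ \emph{active} if $k_b+j>0$. For $j>0$ all components are active, and for $j<0$ those with $c_b>0$ are. Let $w^j$ stand for any one of the functions
\[
(I-\sM_{\bk(j)})J_b\quad(b\le d),\qquad
z^{-k_b-j-1}(I-\sM_{\bk(j)})z^{k_b+j+1}J_b\quad(b\text{ active}).
\]
The second is the residual of $J_b$ on the lags $[-k_b-j,\,k_{b'}-k_b-1]$ of the active components $b'$. In both cases Lemma~\ref{lem:measure} applies, and the regressors increase with $j$. Let $\gamma(u)$ be the atom $\mu\{0\}$ belonging to $j=\lfloor un\rfloor$. The function $\gamma$ is nonincreasing, and
\begin{equation}\label{sandwich}
\gamma(u+)-o_p(1)\le\|w^{\lfloor un\rfloor}\|^2\le\gamma(u)+o_p(1),\qquad 0<|u|<u_0 .
\end{equation}

The upper bound was noted after \eqref{ridge}. For the lower bound with $b$ active, let $u'$ be slightly larger than $u$ and apply Lemma~\ref{lem:bounded}(ii) to the active components. With probability at least $1-\delta$, the minimum in \eqref{ridge} at $j=\lfloor u'n\rfloor$ is at most $(\|w^{\lfloor un\rfloor}\|+\delta)^2+\eta M^2$, for every $\eta$. Let $n\to\infty$, and then $\eta\downarrow0$, $\delta\downarrow0$ and $u'\downarrow u$. If $b$ is inactive, then $J_b$ is independent of the regressors. Given these, the minimum in \eqref{ridge} exceeds $\|w^j\|^2$ on average by at most
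\[
n^{-1}\tr\big(\eta(G_{\bk(j)}+\eta I)^{-1}\big)\le n^{-1}\log\det\big(I+\eta G_{\bk(j)}^{-1}\big),
\]
and Proposition~\ref{pro:logdet} applies. This proves \eqref{sandwich}.

At a continuity point $u$ of $\gamma$, the sequence $w=w^{\lfloor un\rfloor}$ is regular. Indeed, for $Q$ as in \eqref{Q},
\[
\|Q(A)J_b-w\|^2=\int Q^2d\mu_n-\|w\|^2\pto\int_{(0,\infty)}Q^2d\mu .
\]
Now let $u$ approach zero sufficiently slowly, from either side, through common continuity points of the finitely many functions $\gamma$. This produces deterministic integers $j^-<0<j^+$ of order $o(n)$ with $\|w^{j^\pm}\|^2\pto\gamma(0\pm)$. The sequences $w^{j^\pm}$ are regular as well, because nested residuals satisfy
\[
\|w^{j^\pm}-w^{\lfloor un\rfloor}\|^2=\big|\|w^{j^\pm}\|^2-\|w^{\lfloor un\rfloor}\|^2\big|\pto|\gamma(0\pm)-\gamma(u)|
\]
at continuity points $u$ of the corresponding sign.

\emph{Step 3: a rank argument.} Let $\sM^\pm=\sM_{\bk(j^\pm)}$. For $\bl=\bk(j^\pm)$, restricted to its active components,
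\[
\cM_{\bl+1}=\cM_\bl\oplus\spa(b_\bl)=z\cM_\bl\oplus\spa(ze_\bl).
\]
This is the decomposition behind the Christoffel--Darboux formula. It shows that
\[
\|\sM^\pm z^{-s-1}\varphi\|^2-\|\sM^\pm z^{-s}\varphi\|^2
\]
is the squared norm of the projection of $z^{-s}\varphi$ onto $\spa(b_\bl)$ minus that of its projection onto $\spa(ze_\bl)$. By Lemma~\ref{lem:bounded}(i), the Gram matrices of $b_\bl$ and $e_\bl$ have inverses of order $O_p(1)$. The inner products that occur are those in \eqref{diffuse}, at the nonzero indices $s+l_b+1$ and $s+1$. Summing over $s$ gives, for any $m=o(n)$,
\[
\max_{0\le s\le m}\big|\|\sM^\pm z^{-s}\varphi\|^2-\|\sM^\pm\varphi\|^2\big|\pto0 .
\]
If no component is active, then $\sM^-=0$ and this is trivial.

Choose $m=o(n)$ with $j^+-j^-=o(m)$. The projection $\sM^+-\sM^-$ has rank at most $d(j^+-j^-)$, and $\sum_s|\langle z^{-s}\varphi,y\rangle|^2\le K^2\|y\|^2$ for all $y$. Consequently,
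\[
\|(\sM^+-\sM^-)\varphi\|^2=\frac1m\sum_{s=1}^m\|(\sM^+-\sM^-)z^{-s}\varphi\|^2+o_p(1)
\le\frac{K^2d(j^+-j^-)}m+o_p(1)\pto0 .
\]
Since $\E\|J_a-\varphi\|^2\le C/K^2$, it follows that $\|(\sM^+-\sM^-)J_a\|\pto0$. Hence $\gamma(0+)=\gamma(0-)$ for the forward residual of $J_a$. For this residual, $\gamma(u)=g_a(\bc+u)$ when $u>0$, and $\gamma(0+)\le g_a(\bc)\le\gamma(0-)$.
\end{proof}

\subsection{General spectra}\label{sec:transfer}

Now $J$ is again formed from the observed curves. An approximate residual is built by multiplying the white noise residual by a fixed continuous matrix function. This imitates the oscillating test functions of homogenization theory; see Jikov et al.\ \cite{JKO}. For a matrix function, let $\sF_\bk$ apply $\sF_{[1,k_a]}$ to the $a$th column.

\begin{lemma}\label{lem:test}
Let $\bk/n\to\bc\in\cC_d$ and $k_d\to\infty$. For every $\epsilon\in(0,1)$ there is a random vector function $y$ such that, for every fixed $i\geq0$,
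\begin{enumerate}
\item[(a)] the distance from $y$ to $J+(\cM_\bk)^d$ is $o_p(1)$;
\item[(b)] $\langle y,y\rangle$ and $\langle J,z^iy\rangle$ are within $C\epsilon+o_p(1)$ of $\Sigma_\bc$ and $\psi_{\bc,i}\Sigma_\bc$, respectively;
\item[(c)] $\|\sF_\bk(yJ^*)\|\le C\epsilon+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factor $\Lambda$ is continuous and invertible, and $\Lambda(\bar z)=\overline{\Lambda(z)}$. Applying the two-sided filter $\Lambda^{-1}$ to the true scores therefore gives real standard Gaussian white noise. Let $J^\circ$ be the transform of its values at times $1,\dots,n$. For known directions, $J(z)-\Lambda(z)J^\circ(z)$ is Gaussian. Its second moment is the Fej\'er mean at $z$ of $|\Lambda(\cdot)-\Lambda(z)|^2$, which tends to zero uniformly. On $\Omega_n$, estimating the directions changes $J$ by $O(n^{-1/3}\log n)$ uniformly. Thus
\begin{equation}\label{colour}
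\|J-\Lambda J^\circ\|_{L^4}\pto0 .
\end{equation}

Choose a matrix polynomial $\Pi$ with $\Pi(0)=I$ and $\|\Pi-\Psi_\bc^{-1}\|\le\epsilon$. Then choose $Q$ such that the integral in \eqref{Q} is at most $\epsilon^2/\sup_z|\Pi(z)|^2\le\epsilon^2$ for each of $\mu_1,\dots,\mu_d$. With $A$ formed from $J^\circ$ and the intervals $[1,k_b]$, define
\[
y^\circ=\big(Q(A)J_a^\circ\big)_{a\le d},\qquad y=\Pi\Lambda y^\circ .
\]

Since $Q(0)=1$, one has $y^\circ=J^\circ-pJ^\circ$ for a matrix $p$ of expressions with $\sF_\bk p=p$. Let $q=\Pi\Lambda p\Lambda^{-1}$. By \eqref{colour}, $\|y-(\Pi-q)J\|\pto0$. As $\Lambda^{-1}$ is lower triangular, column $a$ of $q$ involves only the columns $b\ge a$ of $p$, and for these $k_b\le k_a$. So \eqref{commute} gives $\|q-\sF_\bk q\|_{L^4}\pto0$. Eventually $\deg\Pi\le k_d$, and (a) follows.

Let $S=y^\circ J^{\circ*}$. Changing the sign of one component of the white noise leaves $A$ unchanged. Hence $\E\langle y^\circ,y^\circ\rangle$ and $\E[\hat S(0)]$ are diagonal. Their entries converge to $\int Q^2d\mu_a$ and $\int Q\,d\mu_a$, which are within $\epsilon$ of $g_a(\bc)$. By \eqref{commute},
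\[
\langle y,y\rangle=\int\Pi f_\bc\Pi^*+O(\epsilon)+o_p(1)=\Sigma_\bc+O(\epsilon)+o_p(1).
\]
Put $\tilde S=S-\E[\hat S(0)]$. By \eqref{colour} and $\Psi_\bc^{-1}f_\bc=\Sigma_\bc\Psi_\bc^*$,
\[
\big\|yJ^*-\Sigma_\bc\Psi_\bc^*-\Pi\Lambda\tilde S\Lambda^*\big\|\le C\epsilon+o_p(1).
\]
Every fixed Fourier coefficient of $\Pi\Lambda\tilde S\Lambda^*$ is $o_p(1)$ by \eqref{commute}. This completes (b).

For (c), note that $\sF_\bk(\Sigma_\bc\Psi_\bc^*)=0$. Column $a$ of $\Pi\Lambda\tilde S\Lambda^*$ involves only the columns $b\le a$ of $\tilde S$, and for these $k_b\ge k_a$. By \eqref{commute},
\[
\|\sF_\bk(\Pi\Lambda\tilde S\Lambda^*)\|\le C\sup_z|\Pi(z)|\,\|\sF_\bk S\|+o_p(1).
\]
Finally, $\|\sF_\bk S\|^2=\sum_a\langle Ay_a^\circ,y_a^\circ\rangle\pto\sum_a\int vQ^2d\mu_a$, and the choice of $Q$ gives (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
Part (i) was proved in Section~\ref{sec:white}. For (ii), parts (a) and (b) of Lemma~\ref{lem:test} give $\|e_\bk\|^2\le\tr\Sigma_\bc+o_p(1)$.

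For the converse, fix small $u,\delta>0$ and let $\bk'=\bk+\lfloor un\rfloor$. By Lemma~\ref{lem:bounded}(ii), with probability at least $1-\delta$ there is a matrix polynomial $q=\sF_{\bk'}q$ with $\|q\|\le M$ and $\|J-qJ\|\le\|e_\bk\|+\delta$. Take $y'$ from Lemma~\ref{lem:test}, applied to $\bk'$. By (b) and (c),
\[
\|J-qJ\|\,\|y'\|\ge|\tr\langle y',J-qJ\rangle|\ge\tr\Sigma_{\bc+u}-C(1+M)\epsilon-o_p(1),
\]
while $\|y'\|^2\le\tr\Sigma_{\bc+u}+C\epsilon+o_p(1)$. Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ shows that $\|e_\bk\|^2\ge\tr\Sigma_{\bc+u}-o_p(1)$. By Lemma~\ref{lem:cont} and \eqref{wold}, $\tr\Sigma_{\bc+u}\to\tr\Sigma_\bc$ as $u\downarrow0$. Hence $\|e_\bk\|^2\pto\tr\Sigma_\bc$.

The residual $e_\bk$ is the element of smallest norm in $J+(\cM_\bk)^d$. By the Pythagorean theorem, the function $y$ of Lemma~\ref{lem:test} therefore satisfies $\|y-e_\bk\|^2\le C\epsilon+o_p(1)$. As $\epsilon$ is arbitrary, (b) yields
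\[
\langle e_\bk,e_\bk\rangle\pto\Sigma_\bc,\qquad\langle J,z^ie_\bk\rangle\pto\psi_{\bc,i}\Sigma_\bc .
\]
The same holds with $\bk-i$ in place of $\bk$. Since $\Sigma_\bc$ is invertible and $\hat\nu_a\pto\nu_a$, the assertion follows from \eqref{GS}.
\end{proof}

\subsection{The remaining results}

\begin{proof}[\bf Proof of Theorem \ref{thm:collapse}]
Let $\bl=\bk-i$, so that $l_2+\dots+l_d\ge n-1$. It is shown first that, almost surely,
\begin{equation}\label{full}
\cM_\bl=\spa\{z^2,\dots,z^{n+l_1}\}.
\end{equation}
The inclusion ``$\subset$'' always holds. Equality holds for $J_a=z^{t_a}$ with $t_a=\min\{n,1+\sum_{b>a}l_b\}$. So some maximal minor is a nonzero polynomial in the scores, and \eqref{full} holds for Lebesgue almost every $n\times d$ score matrix. This settles the case of known directions.

For estimated directions, note that $\cM_\bl$ depends only on the flag spanned by the successive columns of the score matrix, because $l_1\ge\dots\ge l_d$. Thus \eqref{full} holds for Haar almost every flag. The estimated score columns are leading eigenvectors of the Gram matrix $(\langle X_s,X_t\rangle)_{s,t\le n}$, so it suffices to show that this matrix has a Lebesgue density.

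The covariance operator of $(X_1,\dots,X_n)$ is injective, since $C_\varepsilon$ is. Its Karhunen--Lo\`eve basis is therefore complete in $H^n$. The Gram map has surjective derivative at every linearly independent $n$-tuple. For large $N$, its restriction to the span of the first $N$ basis elements hence has surjective derivative at some point. Conditionally on the remaining coefficients, the Gram matrix is a polynomial in $N$ independent Gaussian variables, and its quadratic part is that restriction. Some maximal minor of its Jacobian is thus a nonzero polynomial, and a density exists.

By \eqref{full}, $e_\bl=n^{-1/2}\hat x_1z$, where $\hat x_t=(\langle X_t,\hat\nu_a\rangle)_{a\le d}$. Now \eqref{GS} gives $\hat V_{k-i}=\hat x_1\hat x_1^\top/n$ and $\hat\theta_{k,i}\hat x_1\hat x_1^\top=\hat x_{1+i}\hat x_1^\top$. Since $\hat x_1\neq0$ by \eqref{full}, both identities follow. A deterministic limit $\psi$ would satisfy $\psi x_1=x_{1+i}$ almost surely. This is impossible, as $(x_1,x_{1+i})$ has a density.
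\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:grow}]
(i) Fix $d$. By Corollary~\ref{cor:const} and a subsequence argument,
\[
\max_{\underline k_n\le k\le n/d}\ \max_{i\le d}\ \PP\big(\|\hat\theta_{k,i}-\psi_i^{(d)}\|_{\mathcal L}>1/d\big)\le1/d
\]
for all $n$ beyond some $n_d$. Let $\bar d_n\to\infty$ so slowly that $n\ge n_d$ for all $2\le d\le\bar d_n$. It remains to show that $\psi_i^{(d)}\to\psi_i$.

Let $P$ project onto $\spa\{\nu_1,\dots,\nu_d\}$, and let $\pi_\ell^{(d)}$ be the autoregressive coefficients of $(PX_t)$. The predictor $\sum_\ell P\pi_\ell PX_{-\ell}$ of $PX_0$ has error $P\varepsilon_0+\sum_\ell P\pi_\ell(I-P)X_{-\ell}$. No predictor from the past has mean squared error below $\E\|P\varepsilon_0\|^2$. By the Pythagorean theorem,
\[
\alpha_d\sum_\ell\|\pi_\ell^{(d)}-P\pi_\ell P\|_{\mathcal L}^2\le\Big(\sum_\ell\|\pi_\ell\|_{\mathcal L}\Big)^2\sum_{a>d}\lambda_a .
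\]
With compactness this gives $\pi^{(d)}_\ell\to\pi_\ell$ in norm. The recursion $\psi_i=\pi_i+\sum_{1\leq\ell<i}\pi_\ell\psi_{i-\ell}$, which holds for both processes, gives $\psi_i^{(d)}\to\psi_i$.

(ii) Eventually $(k-i)(d-1)\ge n-1$, so Theorem~\ref{thm:collapse} applies. Evaluate $\hat\theta_{k,i}-\psi_i$ at $\hat P_dX_1$. Since $d\to\infty$ and $\hat\nu_a\pto\nu_a$ for each $a$, one has $\hat P_dX_t\pto X_t$ for fixed $t$, and the bound follows. The ratio is positive because $X_{1+i}-\psi_iX_1$ contains the independent summand $\varepsilon_{1+i}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:example}]
\emph{Step 1: the limit.} Here $\bc=(c,0,\dots,0)$. The weights $g_1$ and $g_2=\dots=g_d$ can be computed from the regressors $zJ_1,\dots,z^kJ_1$ alone, so they depend only on $c$. Let $\varrho=g_2/g_1$. The scores with $a\ge3$ are independent white noises, both under $f$ and under $f_\bc$. The leading $2\times2$ blocks are
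\[
f=\begin{pmatrix}1+\vartheta^2&\vartheta z\\ \vartheta\bar z&1\end{pmatrix},\qquad
f_\bc=g_1\begin{pmatrix}1+\vartheta^2&\vartheta z\\ \vartheta\bar z&s\end{pmatrix},\qquad
s=\frac{\varrho+\vartheta^2}{1+\vartheta^2}.
\]
The second block has the Wold factors $\Psi_\bc=I+z\theta/s$ and $\Sigma_\bc=g_1\diag(1+\vartheta^2-\vartheta^2/s,\,s)$. Theorem~\ref{thm:limit} gives the stated limit. It remains to prove that
\begin{equation}\label{gap}
g_1\ge1-c+c^2-O(c^{5/2}),\qquad g_2\le1-c+c^2/2+O(c^{5/2}).
\end{equation}
From now on the data are standard white noise, $c$ is small, and constants do not depend on $c$.

\emph{Step 2: moments.} For $a\in\{1,2\}$, let $r=(\langle J_a,z^jJ_1\rangle)_{j\le k}$. Let $\hat\gamma_h$ be the sample autocovariances of the first component, $G_k=(\hat\gamma_{j-l})_{j,l\le k}$ and $\Delta=G_k-I$. Then
\[
m_p:=\int v(v-1)^p\,d\mu_a(v)=\lim_{n\to\infty}\E[r^\top\Delta^pr].
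\]
For each $z$, the sums $r(z)=\sum_jr_jz^j$ and $\Delta(z)=\sum_{|h|<k}\hat\gamma_hz^h-1$ are centered Gaussian quadratic forms with variance $O(c)$. Their absolute moments of any order $p$ are therefore $O(c^{p/2})$. The matrix $\Delta$ acts as multiplication by $\Delta(z)$ followed by $\sF_{[1,k]}$. H\"older's inequality and the Riesz theorem give
\begin{equation}\label{mp}
|m_p|\le C_pc^{1+p/2}.
\end{equation}
The first three values are
\[
\begin{array}{c|ccc}
&m_0&m_1&m_2\\\hline
a=1&c-c^2/2&2c^2+O(c^3)&3c^2/2+O(c^3)\\
a=2&c-c^2/2&c^2+O(c^3)&c^2+O(c^3)
\end{array}
\]
as will now be verified. For $m_0$, use $\E[r_j^2]=(n-j)/n^2$.

For $m_1$, the diagonal of $\Delta$ contributes $O(n^{-1/2})$. For $j>l$, the nonzero terms of $\E[r_jr_l\hat\gamma_{j-l}]$ correspond to triangles of time points with side lengths $j$, $l$ and $j-l$. The longest side has $n-j$ positions. If $a=1$, the other two sides can be attached in two orders. If $a=2$, the two factors from the second component must be paired, which leaves one order. The expectation is thus $2(n-j)/n^3$ or $(n-j)/n^3$.

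For $m_2$, expand $\sum_{i,j,l}\E[r_j\Delta_{ji}\Delta_{il}r_l]$ in cumulants. The fourth cumulants are $O(n^{-3})$ and contribute $O(c^3)$. Sample autocovariances at different absolute lags are uncorrelated, and at nonzero lags their variances are $(1+O(c))/n$. The same is true of the $r_j$. Pairing $r_j$ with $r_l$ requires $j=l$ and contributes $c^2+O(c^3)$. The other two pairings vanish if $a=2$. If $a=1$, pairing $r_j$ with $\Delta_{ji}$ requires $i=2j=2l$ and is negligible. Pairing $r_j$ with $\Delta_{il}$ requires $i=j+l$ and contributes $c^2/2+O(c^3)$.

Since $\int(1-v)^4d\mu_a=1-m_0+m_1-m_2+m_3$, the table and \eqref{mp} give
\begin{equation}\label{quartic}
\int(1-v)^4d\mu_1=1-c+c^2+O(c^{5/2}),\qquad
\int(1-v)^4d\mu_2=1-c+\frac{c^2}2+O(c^{5/2}).
\end{equation}
As $g_2=\mu_2\{0\}$, the second inequality in \eqref{gap} follows.

\emph{Step 3: the lower bound for $g_1$.} Let $c'=c+c^3$, $k'=\lfloor c'n\rfloor$ and $\eta=c^{10}$. Let $\mu_1'$ be the measure $\mu_1$ at $c'$. Considering $v\ge1/2$ and $v<1/2$ separately shows that, for $v\geq0$,
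\[
(1-v)^4\le\frac\eta{\eta+v}+2v(1-v)^4+2^{24}\eta^{-1}v(1-v)^{24}.
\]
By \eqref{mp} and \eqref{quartic},
\[
g':=\int\frac\eta{\eta+v}\,d\mu_1'(v)\ge1-c+c^2-O(c^{5/2}).
\]

Let $W_{j,\eta}=\det(G_{j+1}+\eta I)/\det(G_j+\eta I)$. It decreases in $j$ and equals $\eta$ plus the minimum in \eqref{ridge} with $j$ lags. Hence $W_{k',\eta}\ge g'-o_p(1)$ and $W_{k,0}\le g_1+o_p(1)$. Telescoping gives
\[
(k'-k)\log\frac{W_{k',\eta}}{W_{k,0}}\le\log\det(I+\eta G_{k'}^{-1})\le k'\int\log\big(1+\eta/|J_1|^2\big).
\]
The last step is Jensen's inequality for the convex function $v\mapsto\log(1+\eta/v)$. It applies because each eigenvalue of $G_{k'}$ is $\int|p|^2|J_1|^2$ for a unit eigenpolynomial $p$, and these functions $|p|^2$ sum to $k'$.

For each $z$, the real or the imaginary part of $J_1(z)$ has variance at least $1/2$. The last integral therefore has expectation at most $C\sqrt\eta$. Letting $n\to\infty$ and using Markov's inequality yields
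\[
\log(g'/g_1)\le Cc^{-2}\sqrt\eta=Cc^3 .
\]
This proves the first inequality in \eqref{gap}, and with it the bound on $\varrho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} A.~Aue and J.~Klepsch. Estimating functional time series by moving average model fitting. arXiv:1701.00770, 2017.

\bibitem{BBS} A.~Basak, A.~Bose, and S.~Sen. Limiting spectral distribution of sample autocovariance matrices. \emph{Bernoulli}, 20:1234--1259, 2014.

\bibitem{BD} P.J. Brockwell and R.A. Davis. Simple consistent estimation of the coefficients of a linear filter. \emph{Stochastic Processes and their Applications}, 28:47--59, 1988.

\bibitem{BDJ} W.~Bryc, A.~Dembo, and T.~Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{The Annals of Probability}, 34:1--38, 2006.

\bibitem{JKO} V.V. Jikov, S.M. Kozlov, and O.A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, Berlin, 1994.

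\bibitem{KK} J.~Klepsch and C.~Kl\"uppelberg. An Innovations Algorithm for the prediction of functional linear processes. arXiv:1607.05874, 2016.

\bibitem{Ku} T.~Kuenzer. Estimation of functional ARMA models. \emph{Bernoulli}, 30:117--142, 2024.

\bibitem{KRA} S.~K\"uhnert, G.~Rice, and A.~Aue. Estimating invertible processes in Hilbert spaces, with applications to functional ARMA processes. Preprint, 2024.

\bibitem{LR} R.~Lewis and G.C. Reinsel. Prediction of multivariate time series by autoregressive model fitting. \emph{Journal of Multivariate Analysis}, 16:393--411, 1985.

\bibitem{MB} H.~Mitchell and P.J. Brockwell. Estimation of the coefficients of a multivariate linear filter using the Innovations Algorithm. \emph{Journal of Time Series Analysis}, 18:157--179, 1997.

\bibitem{WM} N.~Wiener and P.~Masani. The prediction theory of multivariate stochastic processes, I and II. \emph{Acta Mathematica}, 98:111--150, 1957, and 99:93--137, 1958.

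\bibitem{XW} H.~Xiao and W.B. Wu. Covariance matrix estimation for stationary time series. \emph{The Annals of Statistics}, 40:466--493, 2012.

\end{thebibliography}

\end{document}
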